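\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{{\rm e}}
\newcommand{\E}{{\mathsf E}}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\im}{{\rm Im}\,}

\begin{document}

\begin{center}
{\Large\bf Finite Mixture Formulas for Weighted Sums of Variables with All Moments: A Characterization}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The hypoexponential formula writes the law of a weighted sum of exponential variables as a finite signed mixture. We ask which other distributions have such a formula, when its coefficients, locations, scales and components are all unknown. Let $X$ and $Y$ be independent with finite moments of all orders. The components may come from any countable set of tempered functions that have all moments in a generalized sense. We prove that $aX+Y$ has a finite formula for uncountably many $a>0$ in exactly three cases: one of the two laws is piecewise polynomial, both are piecewise exponential-polynomial, or both are of an explicit Gaussian type. Finitely many atoms are allowed in each case. If $X$ and $Y$ have a common density and the components are its dilates, the only solutions are the exponential laws, their reflections, and the centered Laplace and normal laws.
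\end{abstract}

\section{Introduction and Main Results}

The distribution of a weighted sum of independent variables can seldom be written in finite terms. The exponential distribution is a well-known exception. If $X_1,\ldots,X_n$ are independent with a common exponential density $p$, and $\mu_1,\ldots,\mu_n$ are positive and distinct, then
\begin{equation}\label{hypo}
\sum_{j=1}^n\mu_jX_j\quad\mbox{has density}\quad\sum_{j=1}^n\frac{\ell_j}{\mu_j}\,p\Big(\frac{x}{\mu_j}\Big),\qquad \ell_j=\prod_{i\ne j}\frac{\mu_j}{\mu_j-\mu_i}.
\end{equation}
This is the {\it hypoexponential} density. Partial fractions give similar formulas for all laws with rational Laplace transforms, the class studied by Cox \cite{Cox}. There are two other classical examples. A weighted sum of normal variables is normal, and the density of a weighted sum of uniform variables is a combination of shifted truncated powers \cite{Olds}. For gamma variables of general shape one resorts to infinite series \cite{Mos}.

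Yanev \cite{Y20} proved that (\ref{hypo}) characterizes the exponential distribution among non-negative variables satisfying Cram\'er's condition. In that theorem the formula is given in advance. {\it Which distributions satisfy any formula of this kind?} We answer this question for laws with finite moments of all orders.

Call a measurable function $G:\R\to\C$ a {\it template} if it has at most polynomial growth and, for some integer $l\ge0$, the product $\xi^l\widehat G(\xi)$ is a $C^\infty$ function near $\xi=0$. Here $\widehat G$ is the distributional Fourier transform. The distribution function of any law with all moments is a template, and so are its iterated integrals.

Let $X$ and $Y$ be independent. We say that $(X,Y)$ {\it has a finite formula} if there is a countable set $\mathcal G$ of templates such that, for uncountably many $a>0$,
\begin{equation}\label{formula}
{\mathsf P}(aX+Y\le x)=\sum_{k=1}^Nc_k\,G_k\Big(\frac{x-b_k}{r_k}\Big)\quad\mbox{for almost all }x.
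\end{equation}
The number $N$, the templates $G_k\in\mathcal G$, and the numbers $c_k\in\C$, $b_k\in\R$, $r_k>0$ may depend on $a$ in an arbitrary way. The property is symmetric in $X$ and $Y$, because $aX+Y=a(a^{-1}Y+X)$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Consider laws that consist of finitely many atoms and an absolutely continuous part; either part may be absent. Such a law is of {\it type S} (spline), {\it type E} (exponential) or {\it type G} (Gaussian) if the density of the second part is a finite linear combination of the following functions:
\begin{description}
\item{(S)} $x^j{\bf 1}_J(x)$;
\item{(E)} $x^j\e^{\omega x}{\bf 1}_J(x)$;
\item{(G)} $x^j{\bf 1}_J(x)$, \ $x^j\phi((x-m)/\sigma)$ \ and \ $x^j\Phi((x-m)/\sigma)$.
\end{description}
Here $j\ge0$ is an integer, $J$ is a bounded or unbounded interval, $\omega\in\C$, $m\in\R$ and $\sigma>0$. Type S is contained in the other two.

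\begin{theorem}\label{main}
Let $X$ and $Y$ be independent real random variables with finite moments of all orders. Then $(X,Y)$ has a finite formula if and only if one of the following holds:
\begin{description}
\item{\rm (a)} $X$ or $Y$ is of type S;
\item{\rm (b)} $X$ and $Y$ are both of type E;
\item{\rm (c)} $X$ and $Y$ are both of type G.
\end{description}
In these cases {\rm(\ref{formula})} holds for every $a>0$, with $\mathcal G$ finite and $N$ bounded.
\end{theorem}

Thus, under the moment assumption, the three classical mechanisms account for all finite formulas. The exponential and Gaussian mechanisms cannot be combined: an exponential variable paired with a normal one has no finite formula.

\begin{corollary}\label{iid}
Fix $n\ge2$, and let $X_1,\ldots,X_n$ be independent copies of a variable $X$ with finite moments of all orders. The following are equivalent.
\begin{description}
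\item{\rm (i)} For some countable set of templates, the distribution function of $\sum_j\mu_jX_j$ has the form {\rm(\ref{formula})} for all $(\mu_1,\ldots,\mu_n)$ in a non-empty open subset of $(0,\infty)^n$.
\item{\rm (ii)} $X$ is of type E or of type G.
\end{description}
\end{corollary}

Densities of types E and G are piecewise entire, and for type E the pieces have at most exponential growth in $\C$. A non-negative variable of type G is of type S, by analytic continuation from the negative axis. Hence (i) fails for gamma laws of non-integer shape, beta laws with a non-integer parameter, and non-exponential Weibull laws. It also fails for the lognormal, half-normal, inverse Gaussian, logistic and Poisson laws.

\begin{corollary}\label{closed}
Let $\mathcal F$ be a countable family of laws with finite moments of all orders. If the class of finite signed location--scale mixtures of members of $\mathcal F$ is closed under convolution, then all members are of type E or all members are of type G.
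\end{corollary}

We now return to (\ref{hypo}), where the components are dilates of the parent density, and leave the coefficients and the scales unspecified.

\begin{theorem}\label{self}
Let $X_1,X_2$ be independent copies of a real variable $X$ with density $p$ and finite moments of all orders. The density of $aX_1+X_2$ is a finite linear combination of functions $p(x/r)$, $r>0$, for uncountably many $a>0$ if and only if $X$ or $-X$ is exponential, or $X$ is centered Laplace, or $X$ is centered normal.
\end{theorem}

The closest earlier results each treat one prescribed identity. P\'olya \cite{Pol} did so for the normal law. The exponential law was treated by Arnold and Villase\~nor \cite{AV} and by Yanev \cite{Y20,Y22}. Rastegar and Roitershtein \cite{RR} allowed weights of both signs under a non-degeneracy condition, and found the Laplace analogue. These theorems need only one vector of weights, so ours do not contain them. With unknown components many weights are unavoidable, since for countably many $a$ the laws of the sums can themselves be put into $\mathcal G$. A related notion is weak stability \cite{MOU}, where linear forms are required to be ordinary, possibly infinite, scale mixtures of the parent law.

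Section \ref{aux} collects the lemmas, Section \ref{proofs} proves the results above, and Section \ref{end} comments on the assumptions.

\section{Auxiliaries}\label{aux}

We work with the {\it moment series}
\[
f(t)=\sum_{j\ge0}\E[X^j]\frac{t^j}{j!},\qquad g(t)=\sum_{j\ge0}\E[Y^j]\frac{t^j}{j!}.
\]
They are formal series and may diverge. If $f$ converges near $0$, then $\E[\e^{tX}]$ is its analytic continuation to a strip around the imaginary axis. For a field $K$, we write $K((t))$ for the field of formal Laurent series.

Say that a template $G$ {\it has transform} $\psi$ if $G(x)\to0$ as $x\to-\infty$ and the Fourier transform $\int\e^{i\xi x}\,dG(x)$ of its distributional derivative equals $\psi(i\xi)$ outside a finite set. Then $G((x-b)/r)$ has transform $\e^{bt}\psi(rt)$. The transform determines $G$ almost everywhere. Indeed, if $\psi=0$, then $G$ is a combination of functions $x^j\e^{i\xi x}$ with real $\xi$, and such a combination tends to zero only if it vanishes.

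We use three examples. The function ${\bf 1}_{[0,\infty)}$ has transform $1$. Up to constant factors,
\begin{equation}\label{table}
\int_{-\infty}^xy^{l-1}\e^{-\omega y}{\bf 1}_J(y)\,dy\ \mbox{ has transform }(t-\omega)^{-l},\qquad
\Phi^{(l)}\ \mbox{ has transform }t^l\e^{t^2/2}.
\end{equation}
In the first formula $l\ge1$, and $J=(0,\infty)$ if $\re\omega\ge0$, while $J=(-\infty,0)$ otherwise. In the second, $l$ is any integer, and negative $l$ means iterated integration from $-\infty$.

\begin{lemma}\label{types}
$X$ is of type E, respectively G, if and only if $f$ is a finite sum
\[
\sum_jR_j(t)\e^{m_jt},\qquad\mbox{respectively}\qquad\sum_jp_j(t)\e^{m_jt+\lambda_jt^2},
\]
with distinct exponents, $R_j\in\C(t)$, $p_j\in\C[t,t^{-1}]$, $m_j\in\R$ and $\lambda_j\ge0$. Type S corresponds to the second form with all $\lambda_j=0$. The $R_j$, and the $p_j$ with $\lambda_j=0$, are bounded at infinity.
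\end{lemma}

\begin{proof}
A suitable differential operator with constant coefficients maps a law of type E to a finite combination of derivatives of point masses. For type S a power of $d/dx$ does this. For type G a power of $d/dx$ gives a combination of derivatives of point masses and of normal densities. Fourier transformation yields the stated forms.

The last assertion holds because $f(i\xi)$ is bounded and a non-zero trigonometric sum does not tend to zero. Conversely, given one of the forms, expand in partial fractions and use the three examples and the uniqueness of transforms.
\end{proof}

The next proof uses the growth argument behind Marcinkiewicz's theorem \cite{Mar}.

\begin{lemma}\label{growth}
Suppose that $f=\sum_jR_j\e^{Q_j}$ is a finite sum with non-zero $R_j\in\C(t^{1/d})$ and distinct $Q_j$.
\begin{description}
\item{\rm (i)} If $Q_j=m_jt$ with $m_j\in\C$, then $X$ is of type E. If moreover the $R_j$ are Laurent polynomials in $t^{1/d}$, then $X$ is of type S.
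\item{\rm (ii)} Let the $R_j$ be Laurent polynomials in $t^{1/d}$, and let $Q_j=m_jt+\lambda_jt^\rho$ for a positive rational $\rho\ne1$. If the $m_j$ are real and the $\lambda_j$ are real multiples of one complex number, then $X$ is of type G.
\end{description}
\end{lemma}

\begin{proof}
The series $f$ converges near $0$. In case (i), average over the branches of $t^{1/d}$ and drop zero terms, so that $R_j\in\C(t)$. In case (ii), take $d$ with $d\rho$ an integer. The sum is analytic on the Riemann surface of $\log t$ and single-valued near $0$, so $f$ is entire.

The terms $R_j\e^{Q_j}$ are linearly independent. Solving the Wronskian system expresses each term as a combination of derivatives of $f$ with coefficients in $\C(t^{1/d})$. Since $|f^{(l)}(t)|\le\E[|X|^l\e^{X\re t}]$, we obtain, for a small $\varepsilon>0$,
\begin{equation}\label{ridge}
\re Q_j(t)\le\log\big(f(\re t+\varepsilon)+f(\re t-\varepsilon)\big)+O(\log|t|),\qquad|t|\to\infty.
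\end{equation}
In case (i) this holds along both halves of the imaginary axis. So the $m_j$ are real, and Lemma \ref{types} applies.

In case (ii) it holds on every ray $\arg t=\theta$, $\theta\in\R$. By (i) we may assume $\Lambda:=\max|\lambda_j|>0$. If $\rho<1$, then (\ref{ridge}) gives $\re(\lambda_j\e^{i\rho\theta})\le0$ for all $\theta\in\pi/2+\pi\mathbb Z$. This is impossible for $\lambda_j\ne0$, since the argument advances in steps $\rho\pi<\pi$. Thus $\rho>1$, and (\ref{ridge}) gives
\[
\re(\lambda_j\e^{i\rho\theta})\le\Lambda|\cos\theta|^\rho\qquad(\theta\in\R).
\]
If $|\lambda_j|=\Lambda$, the left side equals $\Lambda$ on a progression with difference $2\pi/\rho<2\pi$. This progression lies in $\pi\mathbb Z$, so $\rho=2$ and this $\lambda_j$ equals $\Lambda$. Hence all $\lambda_j$ are real, and $\theta=\pi/2$ shows that they are non-negative. Average over the branches of $t^{1/d}$ and apply Lemma \ref{types}.
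\end{proof}

\begin{lemma}\label{algebraic}
If $(X,Y)$ has a finite formula, then there are $\psi_1,\ldots,\psi_N\in\C((t))$ and algebraic functions $b_k,c_k,r_k$ of $a$ such that
\begin{equation}\label{id}
F:=f(at)g(t)=\sum_{k=1}^Nc_k\,\e^{b_kt}\,\psi_k(r_kt).
\end{equation}
These functions are holomorphic in a disc $\Delta$ centered on the positive axis, in which $a$ and the $r_k$ do not vanish. On $\Delta\cap\R$ the $b_k$ are real and the $r_k$ are positive.
\end{lemma}

\begin{proof}
There are countably many tuples $(G_1,\ldots,G_N)$, so one tuple serves for uncountably many $a$. The Fourier transform of $G_k'$ has an asymptotic expansion $\psi_k(i\xi)$ as $\xi\to0$, with $\psi_k\in\C((t))$. So (\ref{formula}) gives (\ref{id}) for each of these $a$.

Comparing coefficients of $t$ turns (\ref{id}) into polynomial equations in the real unknowns $a$, $b_k$, $\re c_k$, $\im c_k$ and $r_k$. By Hilbert's basis theorem, their solutions with $a,r_k>0$ form a semialgebraic set. Its projection to the $a$-axis is infinite, and hence contains an interval. Over this interval there is a semialgebraic section, which is analytic and algebraic on a subinterval \cite{BCR}. Continue it to a small disc.
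\end{proof}

Let $K$ be the field of meromorphic functions in $\Delta$ that are algebraic over $\C(a)$. We use the branches of $\log a$ and $\log r_k$ that are real on $\Delta\cap\R$. All rational powers of $a$ and $r_k$ then belong to $K$. Identity (\ref{id}) holds in $K((t))$, which is a module over the ring of differential operators $\D=K(t)[\partial_a,\partial_t]$.

For $r\in K\setminus\{0\}$ put $\delta_r=\partial_a-(r'/r)t\partial_t$. The constants of this derivation in $K((t))$ are the series $\chi(rt)$ with $\chi\in\C((t))$. By changing the $\psi_k$ and removing terms, we may and do assume that (\ref{id}) is {\it reduced}, in the following sense:
\begin{itemize}
\item constant $r_k$ equal $1$, proportional $r_k$ are equal, and no $\psi_k$ is zero;
\item for each $r$, the series $c_k\e^{b_kt}$ with $r_k=r$ are linearly independent over the constants of $\delta_r$.
\end{itemize}
Let $F_r$ be the sum of the terms of (\ref{id}) with $r_k=r$. The Wronskian construction gives a monic operator $L_r\in K(t)[\delta_r]$ whose kernel is spanned, over the constants of $\delta_r$, by the corresponding $c_k\e^{b_kt}$. In particular $L_rF_r=0$. If there are no such terms, then $F_r=0$ and $L_r=1$.

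\begin{lemma}\label{disjoint}
If each of the families $(f_i)$ and $(g_j)$ in $\C((t))$ is linearly independent over $\C(t)$, then the products $f_i(at)g_j(t)$ are linearly independent over $K(t)$.
\end{lemma}

\begin{proof}
We may assume that the families are finite and consist of power series. Take a non-trivial relation with coefficients in $K[t]$. Expanding in a basis of $K$ over $\C(a)$ and clearing denominators gives one with coefficients in $\C[a,t]$. After multiplication by a power of $t$, the coefficients are polynomials in $x=at$ and $y=t$. This substitution is injective on $\C[[x,y]]$. But the series $x^lf_i(x)\,y^mg_j(y)$ are linearly independent over $\C$, a contradiction.
\end{proof}

Call $H\in K((t))$ {\it holonomic} if $\D H$ has finite dimension over $K(t)$. By Lemma \ref{disjoint}, a series $\psi\in\C((t))$ is holonomic exactly when it satisfies a non-trivial homogeneous linear differential equation over $\C(t)$. By {\it the equation of $\psi$} we mean the monic one of least order.

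\begin{lemma}\label{holonomic}
For a reduced identity {\rm(\ref{id})} the following hold.
\begin{description}
\item{\rm (i)} At least one of $f,g$ is holonomic.
\item{\rm (ii)} If $f$ is holonomic, then so is $F_r$ for every $r\ne1$.
\item{\rm (iii)} If $f$ and $g$ are holonomic, then so is every $\psi_k$.
\end{description}
\end{lemma}

\begin{proof}
(i) The operators $t^{-1}\partial_a$ and $\partial_t-at^{-1}\partial_a$ differentiate the two factors of $F$ separately. Hence the $(n+1)(n+2)/2$ products $f^{(i)}(at)g^{(j)}(t)$ with $i+j\le n$ lie in the $K(t)$-span of the $N(n+1)$ series $\e^{b_kt}\psi_k^{(l)}(r_kt)$ with $l\le n$. For large $n$ they are dependent. Apply Lemma \ref{disjoint}.

(ii) Filter $\D$ by order. Its graded ring is a polynomial ring in two variables over $K(t)$. A finitely generated $\D$-module has a characteristic variety in the corresponding plane. In a short exact sequence, the variety of the middle term is the union of the other two \cite[Appendix D]{HTT}. A module has finite dimension exactly when its variety is contained in the origin.

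Since $L_rF_r=0$, the variety of $\D F_r$ lies in the line on which the symbol of $\delta_r$ vanishes. Non-proportional $r$ give different lines. If $f$ is holonomic, then $F$ is annihilated by a non-zero element of $K(t)[\delta_1]$, so the variety of $\D F$ lies in the line for $r=1$. The inclusion
\[
\D F_r\subset\D F+\sum_{s\ne r}\D F_s
\]
now shows that, for $r\ne1$, the variety of $\D F_r$ is contained in the origin.

(iii) Here $F$ is holonomic, and therefore so is $F_1$. Solving the Wronskian system for $\delta_r$ shows that each term $c_k\e^{b_kt}\psi_k(rt)$ of $F_r$ belongs to $\D F_r$. Thus the series $\psi_k^{(l)}(rt)$, $l\ge0$, are dependent over $K(t)$. Substitute $t/r$ for $t$ and use Lemma \ref{disjoint}.
\end{proof}

We recall the local theory of linear differential equations \cite[Chapter 3]{PS}. For $t_0\in\C$ put $\tau=t-t_0$, and for $t_0=\infty$ put $\tau=1/t$. Fix a $\mathbb Q$-subspace $B$ with $\C=\mathbb Q\oplus B$. For an algebraically closed field $C\supset\C$, let $\U_{t_0}(C)$ be the ring of finite sums of expressions
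\[
u\cdot\e^Q\tau^\beta(\log\tau)^l,\qquad\beta\in B,\quad l\ge0.
\]
Here $u$ is a formal Puiseux series in $\tau$ over $C$. The {\it exponent} $Q$ is a polynomial over $C$ in some $\tau^{-1/d}$, without constant term. The symbols $\e^Q\tau^\beta(\log\tau)^l$ form a basis over the field of Puiseux series. We need three standard facts.
\begin{itemize}
\item The ring $\U_{t_0}(C)$ is an integral domain, and the constants of $\partial_t$ in its fraction field are $C$.
\item The solutions in $\U_{t_0}(\C)$ of an equation of order $n$ over $\C(t)$ form an $n$-dimensional space. They are called its {\it formal solutions} at $t_0$.
\item If they involve only the exponent $0$, then $t_0$ is at worst a regular singular point, and all series in them converge.
\end{itemize}
The solution space is the direct sum of its parts belonging to single pairs $(Q,\beta)$. It is stable under differentiation with respect to the symbol $\log\tau$, since that operation commutes with the equation.

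Let $f$ be holonomic. A {\it branch} of $f$ is a pair $(Q,u)$, where $u\ne0$ is the coefficient of a symbol with exponent $Q$ in a formal solution at $\infty$ of the equation of $f$. By the preceding remarks, every branch comes from a solution of the form
\begin{equation}\label{pure}
\e^Qt^\beta\big(u+u^{[1]}\log t+\cdots+u^{[l]}(\log t)^l\big).
\end{equation}
We call $u$ {\it finite} if it has finitely many terms.

\begin{lemma}\label{descent}
Suppose that in every branch $(Q,u)$ of $f$ the series $u$ is a rational function of a root of $t$. Then $f=\sum_jR_j\e^{Q_j}$, a finite sum in which each $R_j$ is a linear combination of series $u$ from branches with exponent $Q_j$.
\end{lemma}

\begin{proof}
Choose a basis of solutions of the form (\ref{pure}). These are now actual functions with non-zero Wronskian. Their expansions at $0$ form a basis of the formal solutions at $0$. Write $f$ in this basis and take the coefficient of the symbol $1$.
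\end{proof}

The next lemma lets us replace $f$ and $g$ in (\ref{id}) by any other solutions of their equations. Assume that both are holonomic, and fix $t_0$. Each of the factors $f(at)$, $g(t)$ and $\psi_k(r_kt)$ has the form $\psi(rt)$ with $\psi$ holonomic. Its {\it local solutions} $\hat\psi$ are defined as follows.
\begin{itemize}
\item If $t_0\in\{0,\infty\}$ or $r=1$, they are the formal solutions at $t_0$ of the equation of $\psi$.
\item Otherwise $r$ is not constant. Replace $\Delta$ by a smaller disc, keeping $K$, so that $r(\Delta)t_0$ lies in a disc free of singular points of the equation. The local solutions are the holomorphic solutions in that disc, and $\hat\psi(rt)$ is expanded in powers of $t-t_0$.
\end{itemize}
Let $C$ be an algebraic closure of the field of meromorphic functions in $\Delta$. In both cases $\hat\psi(rt)$ belongs to $\U:=\U_{t_0}(C)$. We regard $\e^{b_kt}$ as a symbol if $t_0=\infty$, and as a Taylor series otherwise. The derivation $\partial_a$ extends to $C$, and then to $\U$ by the rule $\partial_a\e^Q=(\partial_aQ)\e^Q$. So $\U$ is a $\D$-module, and the common constants of $\partial_a$ and $\partial_t$ in its fraction field are $\C$.

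\begin{lemma}\label{replace}
Let $f,g$ be holonomic and $I\subset\{1,\ldots,N\}$. For any local solutions $\hat f,\hat g$ there are local solutions $\hat\psi_k$, $k\in I$, with the following property. Every $K(t)$-linear relation among the series
\[
f^{(i)}(at)g^{(j)}(t)\qquad\mbox{and}\qquad\e^{b_kt}\psi_k^{(l)}(r_kt),\quad k\in I,
\]
remains true in $\U$ when $f,g,\psi_k$ are replaced by $\hat f,\hat g,\hat\psi_k$.
\end{lemma}

\begin{proof}
For a $\D$-module $V$ of finite dimension over $K(t)$,
\[
\dim_\C{\rm Hom}_\D(V,\U)\le\dim_{K(t)}V.
\]
Indeed, homomorphisms correspond to solution vectors of a first-order system, and such vectors, if independent over the constants, are independent over the fraction field of $\U$. Call $V$ {\it full} if equality holds. Left exactness of Hom and a dimension count show that a quotient of a full module is full. They also show that every homomorphism from a submodule of a full module to $\U$ extends to the whole module.

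Let $M$ be the span of the series $f^{(i)}(at)g^{(j)}(t)$, and let $V_k$ be the span of the series $\e^{b_kt}\psi_k^{(l)}(r_kt)$. By Lemma \ref{disjoint}, we get bases by taking $i,j,l$ below the orders of the respective equations. The action of $\D$ on these bases depends only on the equations. Therefore $(\hat f,\hat g)$ defines a homomorphism $M\to\U$, and each $\hat\psi_k$ defines a homomorphism $V_k\to\U$. By counting, $V_k$ is full and all its homomorphisms arise in this way.

The module $V=\sum_{k\in I}V_k$ is a quotient of the direct sum, so it is full. Restrict the homomorphism $M\to\U$ to $M\cap V$ and extend it to $V$. Its restrictions to the $V_k$ give the required $\hat\psi_k$.
\end{proof}

\begin{lemma}\label{branches}
Let $f,g$ be holonomic, with branches $(Q,u)$ and $(\tilde Q,v)$ respectively. Then
\begin{equation}\label{amp}
u(at)v(t)=\sum_i\gamma_i\,w_i(r_{k_i}t),
\end{equation}
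where the sum is finite and non-empty, $\gamma_i\in K$, and the $w_i$ are Puiseux series in $1/t$ over $\C$. For every index $k=k_i$ there is an exponent $S$ with coefficients in $\C$ such that
\begin{equation}\label{expo}
Q(at)+\tilde Q(t)=b_kt+S(r_kt).
\end{equation}
\end{lemma}

\begin{proof}
Take solutions $\hat f,\hat g$ of the form (\ref{pure}) for the two branches, with powers $t^\beta$ and $t^{\tilde\beta}$. Lemma \ref{replace} at $\infty$ gives
\[
\hat f(at)\hat g(t)=\sum_kc_k\e^{b_kt}\hat\psi_k(r_kt).
\]
Take the coefficient of the symbol $\e^{Q(at)+\tilde Q(t)}t^{\beta+\tilde\beta}$ and divide by $a^\beta$. On the left we get
\[
\Big(u(at)+\sum_{l\ge1}(\log a)^lu^{[l]}(at)\Big)v(t).
\]
On the right we get a sum as in (\ref{amp}) with $\gamma_i\in C$, and only indices satisfying (\ref{expo}) contribute. Since $\log a$ is transcendental over $K$, there is a $K$-linear map $C\to K$ that fixes $1$ and annihilates all $(\log a)^l$, $l\ge1$. Apply it to each coefficient. The resulting sum is non-empty because $u(at)v(t)\ne0$.
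\end{proof}

We shall use (\ref{amp}) coefficientwise. Choose $d$ so that all series in it are Laurent series in $s=t^{-1/d}$. Up to powers of $s$, write $u=\sum_{j\ge0}u_js^j$ and $v=\sum_{j\ge0}v_js^j$ with $u_0v_0\ne0$. Put $\alpha=a^{-1/d}$ and $\eta_i=r_{k_i}^{-1/d}$. After absorbing fixed factors into the $\gamma_i$, we have
\begin{equation}\label{poly}
P_n(\alpha):=\sum_{j=0}^nu_jv_{n-j}\alpha^j\in{\rm span}_\C\{\gamma_i\eta_i^n\}\qquad(n\ge0).
\end{equation}

\begin{lemma}\label{converge}
Suppose that {\rm(\ref{poly})} holds for finitely many non-zero algebraic functions $\gamma_i,\eta_i$ of $\alpha$. If infinitely many $u_j$ are non-zero, then $\sum v_js^j$ has a positive radius of convergence.
\end{lemma}

\begin{proof}
Expand the algebraic functions at $\alpha=0$ as Laurent series in $z$, where $\alpha=z^\nu$. Constant factors are irrelevant, so let $\eta_i=z^{q_i}\sigma_i$ with $\sigma_i\in1+z\C[[z]]$. Each coefficient of $\gamma_i\sigma_i^n$ is a polynomial in $n$.

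Fix $q$, and form the matrix of these polynomials, with one row for each $i$ such that $q_i=q$. Finitely many columns attain its rank over $\C(n)$. The same columns span the column space when $n$ is any large integer. Hence a non-zero combination of the corresponding $\gamma_i\eta_i^n$ has order $qn+O(1)$ in $z$, uniformly in its coefficients. Since $P_n$ has no pole at $0$, the parts with $q<0$ vanish for large $n$. The parts with $q>0$ do not affect a fixed coefficient once $n$ is large.

Keep only the indices with $q_i=0$, and write the vector $(\gamma_i\sigma_i^n)_i$ as ${\bf h}=\sum_l{\bf p}_l(n)z^l$. We have shown that there are complex vectors ${\bf w}_n$ such that, for each fixed $l$ and all large $n$,
\begin{equation}\label{coef}
[z^l]P_n={\bf w}_n\cdot{\bf p}_l(n).
\end{equation}
Let $\mathcal O$ be the ring of rational functions of $n$ that are bounded at infinity. We claim that
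\begin{equation}\label{claim}
{\bf p}_l\in\sum_{l'>l}\mathcal O\,{\bf p}_{l'}\qquad\mbox{for all large }l,
\end{equation}
where the right side consists of finite combinations. Granting this, take $l=\nu j$ with $j$ large and $u_j\ne0$. By (\ref{coef}) there are constants $A$ and $j'$ such that
\[
|v_{n-j}|\le A\sum_{j<i\le j'}|v_{n-i}|\qquad\mbox{for all large }n.
\]
So $v_n$ grows at most geometrically, as required.

To prove (\ref{claim}), treat $n$ as an indeterminate. We first construct an operator that annihilates ${\bf h}$. Choose a non-zero $T_0\in\C((z))[d/dz]$ annihilating those $\gamma_i$ for which $\sigma_i=1$. Every non-zero entry of $T_0{\bf h}$ has the form $\gamma\sigma^n$ with $\sigma'\ne0$ and $\gamma\in\C((z))[n,n^{-1}]$. If $\gamma$ has degree $m$ in $n$, this entry is annihilated by
\[
n^{-m-1}\Big(n\gamma\frac{\sigma'}{\sigma}+\gamma'-\gamma\frac{d}{dz}\Big).
\]
This operator has coefficients in $\C((z))[n^{-1}]$. Modulo $n^{-1}$ it is multiplication by a non-zero series. It also preserves the form of the other entries. Removing the entries one at a time, we obtain an operator $T_1$, with coefficients in the same ring, such that
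\[
T_1T_0{\bf h}=0,\qquad T_1\equiv\omega\pmod{n^{-1}},\qquad0\ne\omega\in\C((z)).
\]

Suppose that (\ref{claim}) fails for some $l$. The ring $\mathcal O$ is a discrete valuation ring. The module $E=\C(n)/\mathcal O$ is divisible, hence injective, and it contains a copy of the residue field. So there is an $\mathcal O$-linear map $\pi$, from vectors over $\C(n)$ to $E$, with $\pi({\bf p}_l)\ne0$ and $\pi({\bf p}_{l'})=0$ for all $l'>l$. The classes of $n,n^2,\ldots$ form a $\C$-basis of $E$. Applying $\pi$ coefficientwise therefore gives a finite sum
\[
\pi({\bf h})=\sum_{m\ge1}n^my_m(z),
\]
where the $y_m$ are Laurent polynomials, and one of them has degree exactly $l$.

By $\mathcal O$-linearity, $T_1T_0\pi({\bf h})=0$. If $m$ were the largest index with $T_0y_m\ne0$, the coefficient of $n^m$ in this equation would be $\omega T_0y_m\ne0$. Thus $T_0y_m=0$ for all $m$. The kernel of $T_0$ has finite dimension over $\C$, so the Laurent polynomials in it have bounded degree. This bounds $l$ and proves (\ref{claim}).
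\end{proof}

\section{Proofs of the Characterization Theorems}\label{proofs}

The necessity part of Theorem \ref{main} has four steps. Assuming that neither law is of type S, we show the following.
\begin{itemize}
\item Both moment series are holonomic.
\item Their equations have only mild singularities at finite points.
\item A non-linear exponent at infinity forces both laws to be of type G.
\item If all exponents at infinity are linear, both laws are of type E.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{main}]
{\it Sufficiency.} In this part $f(i\xi)$ and $g(i\xi)$ denote the characteristic functions. We use Lemma \ref{types}.

In case (a), let $X$ be of type S. Then $f(at)g(t)$ is a combination of terms $\e^{m_jat}t^{-l}g(t)$ with $l\ge0$. The function $t^{-l}g(t)$ is, up to sign, the transform of the $l$-fold integral of the distribution function of $Y$.

In case (b), partial fractions write $f(at)g(t)$ as a combination of terms $\e^{bt}$, $\e^{bt}(at-\omega)^{-l}$ and $\e^{bt}(t-\omega)^{-l}$. Here $b$ is real and $(\omega,l)$ ranges over a fixed finite set.

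In case (c), it is a combination of terms $t^l\e^{bt+\lambda t^2}$, with $b$ real, $\lambda\ge0$, and $l$ in a fixed finite set. Moreover $l\le0$ when $\lambda=0$.

In each case the number of terms is bounded. By (\ref{table}) and the uniqueness of transforms, (\ref{formula}) holds for all $a>0$ with a finite set $\mathcal G$.

\medskip
{\it Necessity.} Suppose that $(X,Y)$ has a finite formula and that neither variable is of type S. Lemma \ref{algebraic} gives a reduced identity (\ref{id}). The hypotheses are symmetric in $X$ and $Y$.

\medskip
{\it Step 1. Both $f$ and $g$ are holonomic.} By Lemma \ref{holonomic}(i) and symmetry, we may assume that $f$ is holonomic. Recall that $L_1\in K(t)[\partial_a]$, and put
\[
h=L_1\big(f(at)\big)=\sum_iA_if^{(i)}(at),\qquad A_i\in K(t),
\]
where $i$ is below the order of the equation of $f$.

We first show that $h\ne0$. Otherwise
\[
f(at)=\sum_{r_k=1}c_k\e^{b_kt}\chi_k(t),\qquad\chi_k\in\C((t)).
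\]
After zero terms are dropped, this is a reduced identity for the pair $(f,1)$ in which all $r_k$ equal $1$. Apply Lemma \ref{branches} to it, with $(\tilde Q,v)=(0,1)$ and any branch $(Q,u)$ of $f$. Equation (\ref{expo}) shows that $Q$ is linear. Equation (\ref{amp}) shows that the coefficients of $u(at)$ lie in a finite-dimensional space of functions of $a$, so $u$ is finite. By Lemmas \ref{descent} and \ref{growth}(i), $X$ is of type S, a contradiction.

Applying $L_1$ to (\ref{id}) gives
\begin{equation}\label{hg}
h\,g(t)=\sum_{r\ne1}L_1F_r.
\end{equation}
The right side is holonomic by Lemma \ref{holonomic}(ii). So $\sum_{j\le J}B_j\partial_t^j(hg)=0$ for some $B_j\in K(t)$ with $B_J\ne0$. If $g$ were not holonomic, Lemma \ref{disjoint} would let us compare the coefficients of $g^{(J)}$, giving $B_Jh=0$. Hence $g$ is holonomic.

\medskip
{\it Step 2. The equation of $g$ is at worst regular singular at $0$, and has a basis of meromorphic solutions at every $t_0\in\C\setminus\{0\}$.} Apply Lemma \ref{replace} to the relation (\ref{hg}), with $I=\{k:r_k\ne1\}$. For every formal solution $\hat g$ at $t_0$ and every local solution $\hat f$, it gives
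\begin{equation}\label{local}
\hat h\,\hat g\in\sum_{k\in I}\sum_lK(t)\,\e^{b_kt}\hat\psi_k^{(l)}(r_kt),\qquad\hat h=\sum_iA_i\hat f^{(i)}(at).
\end{equation}

Let $t_0\in\C\setminus\{0\}$. The $A_i$ are not all zero, and a basis of local solutions has non-zero Wronskian. So we can choose $\hat f$ with $\hat h\ne0$. Both $\hat h$ and the right side of (\ref{local}) are Laurent series in $t-t_0$. Hence every formal solution $\hat g$ is a Laurent series, and these series therefore converge.

For $t_0=0$ take $\hat f=f$, so that $\hat h=h\ne0$. The exponents on the right of (\ref{local}) have the form $S(r_kt)$ with $r_k$ non-constant. Each of them is zero or depends on $a$. The exponents of $h\hat g$ are those of $\hat g$, which do not depend on $a$. They are therefore zero, which completes Step 2.

\medskip
{\it Step 3. The case of a non-linear exponent.} Suppose that a branch $(\tilde Q,v)$ of $g$ has a term $\tilde\lambda t^\rho$ in its exponent, with $\tilde\lambda\ne0$ and $\rho\ne1$. Let $(Q,u)$ be any branch of $f$, and let $\lambda$ be the coefficient of $t^\rho$ in $Q$. By (\ref{expo}), every $r=r_{k_i}$ in (\ref{amp}) satisfies
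\begin{equation}\label{norm}
\lambda a^\rho+\tilde\lambda=\kappa r^\rho
\end{equation}
for a constant $\kappa\ne0$. Since the identity is reduced, all these $r$ coincide. Thus (\ref{poly}) reads $P_n\in W\eta^n$, where $\eta=r^{-1/d}$ and $W\subset K$ has finite dimension over $\C$.

We show that $u$ is finite. If $\lambda=0$, then $\eta=1$ and the degrees of the $P_n$ are bounded. If $\lambda\ne0$, consider the function field generated by $\alpha$, $a^\rho$, $\eta$ and $W$, and take a place at which $\lambda a^\rho+\tilde\lambda$ vanishes. There $\alpha$ is finite and $\eta$ has a pole. The non-zero elements of $W$ have bounded order at this place, so $P_n=0$ for large $n$. The coefficient of $\alpha^n$ in $P_n$ is $u_nv_0$. In both cases, therefore, $u$ is finite.

Next, suppose that $Q$ has a term $\lambda_1t^\sigma$ with $\lambda_1\ne0$ and $\sigma\ne1$. Let $\tilde\lambda_1$ be the coefficient of $t^\sigma$ in $\tilde Q$. Then $\lambda_1a^\sigma+\tilde\lambda_1$ is a constant multiple of $r^\sigma$. Logarithmic differentiation of this relation and of (\ref{norm}) gives
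\[
\frac{\lambda a^\rho}{\lambda a^\rho+\tilde\lambda}=\frac{ar'}{r}=\frac{\lambda_1a^\sigma}{\lambda_1a^\sigma+\tilde\lambda_1}.
\]
Thus $\lambda\tilde\lambda_1a^\rho=\lambda_1\tilde\lambda a^\sigma\ne0$, and $\sigma=\rho$. Hence $Q=mt+\lambda t^\rho$ for some $m\in\C$.

Now let $a$ be real. Since $r$ is positive, (\ref{norm}) shows that $\lambda/\kappa$ and $\tilde\lambda/\kappa$ are real. So $\lambda$ is a real multiple of $\tilde\lambda$. The coefficient of $t$ in (\ref{expo}) gives $ma+\tilde m=b_k+\kappa_1r$ with constants $\tilde m,\kappa_1$. Since $b_k$ is real,
\[
a\,\im m+\im\tilde m=r\,\im\kappa_1.
\]
If $\lambda=0$, then $r=1$ and so $\im m=0$. If $\lambda\ne0$, then
\[
r''=(\rho-1)\lambda\tilde\lambda\kappa^{-2}a^{\rho-2}r^{1-2\rho}\ne0.
\]
In that case $\im\kappa_1=0$, and again $\im m=0$.

These conclusions hold for every branch of $f$. By Lemmas \ref{descent} and \ref{growth}(ii), $X$ is of type G. It is not of type S, so by Lemma \ref{growth}(i) some branch of $f$ has a non-linear exponent. Interchanging $X$ and $Y$ shows that $Y$ is of type G as well. By symmetry, (c) holds whenever $f$ or $g$ has a non-linear exponent.

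\medskip
{\it Step 4. The case of linear exponents.} Suppose that all branches of $f$ and $g$ have exponents of the form $mt$, $m\in\C$. Since $X$ is not of type S, Lemmas \ref{descent} and \ref{growth}(i) show that $f$ has a branch whose series $u$ is not finite. By Lemmas \ref{branches} and \ref{converge}, the series in all branches of $g$ converge near $\infty$.

Consequently a formal solution $\e^{mt}t^\beta\sum_lv^{[l]}(\log t)^l$ of the equation of $g$ is an actual solution near $\infty$. So are its derivatives with respect to the symbol $\log t$. Each $v^{[l]}$ is a combination of these solutions with coefficients in $\e^{-mt}t^{-\beta}\C[\log t]$.

By Step 2, $v^{[l]}$ continues meromorphically to the whole Riemann surface of $\log t$, and it grows at most like a power of $1/|t|$ as $t\to0$ in any sector. Near $\infty$ it is a meromorphic function of $t^{-1/d}$ for some $d$. By the identity theorem it is a single-valued function of $t^{1/d}$ everywhere. It is thus meromorphic on the Riemann sphere of $t^{1/d}$, and hence rational. Lemmas \ref{descent} and \ref{growth}(i) show that $Y$ is of type E. By symmetry so is $X$, and (b) holds.
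\end{proof}

\begin{proof}[Proof of Corollary \ref{iid}]
The sufficiency argument above applies equally to $n$ factors. For necessity, assume (i) on an open box, and suppose that $X$ is of neither type. Fix $\mu_2,\ldots,\mu_n$ and let $\mu_1$ vary. By Theorem \ref{main}, $Y=\mu_2X_2+\cdots+\mu_nX_n$ is of type S. For $n=2$ this is a contradiction. For $n>2$ it gives (i) for $n-1$ summands, with the templates $x^l{\bf 1}_{[0,\infty)}(x)$. Induction completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{closed}]
Every pair of members has a finite formula, with the distribution functions of $\mathcal F$ as templates. Pairing a member with itself shows that it is of type E or G. If one member were not of type E and another not of type G, their pair would contradict Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{self}]
The listed laws have moment series $(1-ct)^{-1}$, $(1-ct^2)^{-1}$ and $\e^{ct^2}$. They have the stated property for every positive $a\ne1$. Conversely, suppose that
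\begin{equation}\label{dil}
f(at)f(t)=\sum_kc_kf(r_kt)
\end{equation}
for uncountably many $a$, with distinct $r_k>0$ and non-zero $c_k$. By Theorem \ref{main}, $f=\sum_jR_j\e^{Q_j}$ has one of the forms in Lemma \ref{types}, with all $R_j\ne0$. Apart from finitely many $a$, the exponents $Q_i(at)+Q_j(t)$ are distinct for distinct pairs $(i,j)$. For the remaining $a$,
\begin{equation}\label{match}
R_i(at)R_j(t)=\sum c_kR_l(r_kt),
\end{equation}
where the sum is over the pairs $(k,l)$ with $Q_l(r_kt)=Q_i(at)+Q_j(t)$.

\medskip
{\it Type G.} Here the $R_j$ are Laurent polynomials and $Q_j=m_jt+\lambda_jt^2$. Let $d_-\le d_+$ be the lowest and highest powers occurring in any $R_j$. Taking $i=j$ in (\ref{match}) gives $2d_+\le d_+$ and $2d_-\ge d_-$. So all $R_j$ are constants. Since $X$ has no atoms, all $\lambda_j$ are positive. The ratio
\[
\frac{m_j^2(1+a)^2}{\lambda_j(1+a^2)}
\]
must be one of the finitely many numbers $m_l^2/\lambda_l$. Hence all $m_j$ vanish.

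We may now replace each $\e^{\lambda t^2}$ in (\ref{dil}) by $\lambda^s$, because these exponentials are linearly independent. This gives
\[
\sum_{i,j}R_iR_j(\lambda_ia^2+\lambda_j)^s=\Big(\sum_kc_kr_k^{2s}\Big)\Big(\sum_lR_l\lambda_l^s\Big),\qquad s\in\C.
\]
Suppose that the last factor has at least two terms. Then it has infinitely many zeros, of which only finitely many are real. At a non-real zero $s$, the function $w\mapsto\sum R_iR_j(\lambda_iw+\lambda_j)^s$ has uncountably many positive zeros, so it vanishes identically. But exactly one of its terms is singular at $w=-\min\lambda_j/\max\lambda_j$. This contradiction shows that $X$ is centered normal.

\medskip
{\it Type E, but not S.} Here $Q_j=m_jt$, and some $R_j$ has a pole $\omega\ne0$. Suppose that some $m_i$ is non-zero. For all but finitely many $a$, the left side of (\ref{match}) has a pole at $\omega$, and $m_ia+m_j\ne0$. Then $\omega(m_ia+m_j)/m_l$ is a pole of $R_l$ for some $l$ with $m_l\ne0$. This is possible for only finitely many $a$. Hence $f$ is rational. Moreover $f(\infty)=0$, since $X$ has a density.

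Let $Z$ be the set of poles of $f$, and let $\Gamma$ be the countable group generated by the ratios of their moduli. Take $a\notin\Gamma$ and put $H(t)=\sum_{r_k\in\Gamma}c_kf(r_kt)$. By (\ref{dil}), the function $f(at)f(t)-H(t)$ has no poles with modulus in $|\omega|\Gamma$, where $\omega\in Z$. So all poles of $H$ lie in $Z$. If $H$ has any terms, its poles of least modulus come only from the largest $r_k$, and its poles of greatest modulus only from the smallest $r_k$. Both of these $r_k$ must equal $1$. Thus $H=cf$ for some $c\in\C$, and $(f(at)-c)f(t)$ is regular on $Z$.

It follows that $f(a\omega)=f(a\omega')$ for all $\omega,\omega'\in Z$, and that $f'(a\omega)=0$ at any multiple pole $\omega$. This holds for infinitely many $a$. Therefore the poles are simple, and $f(\omega t)=f(\omega't)$ identically. The group of all $\zeta$ with $f(\zeta t)=f(t)$ acts freely and transitively on $Z$, so it consists of the $q$th roots of unity, where $q=|Z|$.

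The polynomial $(1-(t/\omega)^q)f(t)$ is invariant under this group and has degree less than $q$. It is therefore constant, and $f(t)=(1-(t/\omega)^q)^{-1}$. Since $f''(0)=\E[X^2]>0$, we have $q\le2$. For $q=1$, the number $1/\omega=\E[X]$ is real, and $X$ or $-X$ is exponential. For $q=2$ we have $\omega^2>0$, and $X$ is centered Laplace.
\end{proof}

\section{Concluding Remarks}\label{end}

The characterizations in \cite{AV,RR,Y20,Y22} start from a given identity and recover the distribution. Theorem \ref{main} starts from the mere existence of an identity. For laws with all moments, it shows that finite formulas in the sense of (\ref{formula}) come only from repeated integration, from partial fractions, and from the stability of the normal law.

The moment assumption on $X$ and $Y$ cannot be dropped. The Cauchy law and the other strictly stable laws satisfy one-term formulas. McCullagh and Polson \cite{MP} give heavy-tailed laws whose linear combinations with a normal variable are two-term mixtures. We have not classified the heavy-tailed solutions, nor have we shown that the smoothness condition on $\widehat G$ can be removed. The first obstacle to both extensions is Lemma \ref{algebraic}. For a strictly stable law of index $\rho$ the scale is $(1+a^\rho)^{1/\rho}$, which is not an algebraic function of $a$ when $\rho$ is irrational.

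\end{document}
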